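# Closed-loop Data-Enabled Predictive Control without stationarity: consistency and sharp error exponents under dithered feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop Data-enabled Predictive Control (CL-DeePC) is designed to be retrained at every sample, yet its consistency theorem assumes quasi-stationary, ergodic data. This paper removes that assumption for the standard choice of instrument. The noise is sub-Gaussian. The controller has no direct feedthrough and adds a continuously distributed dither, but it may be nonlinear, time-varying and adaptive. Suppose that the inputs are bounded, that the plant has no poles outside the closed unit disc, and that its largest Jordan block on the unit circle has size $\kappa$. With $N$ data columns, a fixed horizon and a past window $p$ between suitable multiples of $\log N$ and $\log^2N$, the root-mean-square distance to the Kalman prediction is at most $e^{O(\sqrt p)}N^{-1/(4\kappa+2)}$ at every time step. The same holds with $\kappa=0$ for any plant whose loop satisfies an exponential energy bound. In the worst case over the bounded-input class, no predictor has a better exponent and CL-DeePC does incur a factor $e^{c\sqrt p}$. Its consistency, uniformly over these controllers, therefore ends at windows of order $\log^2N$.

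## 1 Introduction

Data-enabled Predictive Control (Coulson et al., 2019) predicts outputs directly from recorded trajectories. Feedback correlates the recorded inputs with the noise, which biases these predictions. Dinkla et al. (2024) address this with CL-DeePC, which applies an instrumental-variable one-step predictor sequentially and is equivalent to Closed-loop Subspace Predictive Control (Dong et al., 2008). Their Theorem 1 states that the expected prediction error tends to zero. It assumes quasi-stationary, ergodic signals, rank conditions on the data, and a past window of logarithmic or polylogarithmic length.

The method is intended for a less regular setting. In the simulations of that paper, the controller changes at every sample, the input is constrained, and the plant contains an integrator. Stationarity of such a loop is not known in advance, and its outputs may drift.

Existing analyses leave this case open in different ways. High-order autoregressive predictors are well understood under fixed linear feedback (Ljung and Wahlberg, 1992; Lee and Lamperski, 2020), and they underlie recent closed-loop consistent controllers (Moffat et al., 2025; Liu and Jansson, 2025). Mean-square prediction along the training trajectory is analysed for stationary autoregressions by Ing and Wei (2003, 2005).

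For adaptive feedback, there are bounds on the parameter error (Lai and Wei, 1982; Guo et al., 1990; Lale et al., 2021) and prediction radii that depend on the current regressor (Mazare and Ramezani, 2026). These do not by themselves give accurate predictions when the regressor is unbounded. Online learning does cover marginally stable systems (Ghai et al., 2020; Tsiamis and Pappas, 2023; Pai and Zheng, 2026), but regret measures the error summed over time. Consistency concerns the prediction at a given time, which turns out to obey a different rate.

This paper determines that rate for sub-Gaussian noise and dithered controllers without direct feedthrough. Its contributions are:

1. to prove that CL-DeePC is consistent in every moment without stationarity or assumed rank conditions, both for non-explosive plants with bounded inputs and for loops with an exponential energy bound, when $p$ is at least a multiple of $\log N$ and is $o(\log^2N)$;
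2. to bound the error by $f^\kappa e^{O(\sqrt p)}N^{-1/(4\kappa+2)}$, uniformly over controllers and operating time, where in the bounded-input case the horizon $f$ may grow as a power of $N$;
3. to show that no predictor improves the exponent $1/(4\kappa+2)$ in the worst case;
4. to show that the dependence on $\sqrt p$ is attained by CL-DeePC, which identifies $\log^2N$ as the critical window length.

The results concern the instrument that Dinkla et al. implement. General instruments and their multi-step variant are not covered.

Section 2 sets up the prediction problem. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 concludes.

## 2 Preliminaries

This section fixes the model, the notation and the error measure.

### 2.1 System model

The plant is given in innovation form,
$$x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+Du_k+e_k, \tag{1}$$
with $u_k\in\mathbb R^r$ and $y_k\in\mathbb R^l$. The matrix $\tilde A=A-KC$ has spectral radius $\rho<1$, and
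$$x_{k+1}=\tilde Ax_k+(B-KD)u_k+Ky_k. \tag{2}$$
Write $z_k=\operatorname{col}(u_k,y_k)$. The filtration $\mathcal F_k$ contains all signals up to time $k$, as well as $x_{k+1}$.

Time is indexed so that the data currently in use are $z_{-p},\dots,z_{N-1}$. The loop started at an arbitrary time $k_0\le-p$. Bounds that do not depend on $k_0$ therefore hold at every position of a sliding window.

### 2.2 Notation and definitions

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Polynomials are identified with their coefficient sequences, and $*$ denotes convolution.

Fix $\varrho\in(\rho,1)$, $\epsilon\in(0,1)$ and $q\ge1$. The positive constants $c$ and $M$ may change from line to line. They depend only on these numbers, on the plant and on the constants in Assumptions 1 and 2 below. Throughout, $N$ exceeds a threshold with the same dependence.

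### 2.3 The prediction problem

Define
$$\psi_k=\operatorname{col}(u_{k-p},\dots,u_k,\,y_{k-p},\dots,y_{k-1}),\qquad V=\sum_{k=0}^{N-1}\psi_k\psi_k^\top .$$
The standard instrument is the regressor matrix itself. With this choice, CL-DeePC uses
$$\hat L=\Big(\sum_{k=0}^{N-1}y_k\psi_k^\top\Big)V^{-1}$$
(Dinkla et al., 2024, Section 4). Given an input plan $u^\star=(u^\star_N,\dots,u^\star_{N+f-1})$, it computes $\hat y_k=\hat L\hat\psi_k$ for $N\le k<N+f$. Here $\hat\psi_k$ is $\psi_k$ with the samples from time $N$ onwards replaced by planned inputs and earlier predictions.

The benchmark is the Kalman prediction. Let $(x^\star,z^\star)$ be the trajectory of (1) that agrees with the true one before time $N$ and then continues with input $u^\star$ and zero innovations. With $|u^\star|_\infty=\max_k|u^\star_k|$ taken over the plan, define
$$\mathcal E=\sup_{u^\star}\ \frac{\max_{N\le k<N+f}|\hat y_k-y^\star_k|}{1+|u^\star|_\infty}.$$
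The supremum includes plans that an optimizer selects after seeing $\hat L$.

## 3 Consistency under adaptive feedback

This section provides Contributions 1 and 2. The proof first filters out the modes on the unit circle. It then shows that feedback can suppress the excitation only by a factor $e^{-O(\sqrt p)}$. Finally, it converts a good fit on the data into a good prediction just beyond them.

### 3.1 Assumptions

**Assumption 1.** There are constants $\sigma,b$ such that, for all $k\ge k_0$:

- $\mathbb E[\exp(\xi^\top e_k)\mid\mathcal F_{k-1},u_k]\le\exp(\sigma^2|\xi|^2/2)$ for every vector $\xi$;
- for every unit vector $\xi$, the variable $\xi^\top z_k$ has a conditional density, given $\mathcal F_{k-1}$, that is bounded by $b$.

For example, let $e$ be nondegenerate Gaussian white noise and let $u_k=\pi_k+v_k$. Here $\pi_k$ is any function of the past, and the dither $v_k$ is drawn independently and uniformly from a fixed small box. In particular, $\pi_k$ may be computed by fully adaptive CL-DeePC.

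**Assumption 2.** One of the following holds.

(a) *Bounded inputs.* The eigenvalues of $A$ lie in the closed unit disc, $|x_{k_0}|\le U$, and $|u_k|\le U$ for all $k$. Let $\kappa$ be the largest size of a Jordan block of $A$ on the unit circle, with $\kappa=0$ if there is none. The horizon satisfies $f^{2\kappa+1}\le N^{1-\epsilon}$.

(b) *Bounded energy.* The matrix $A$ is arbitrary, and for every finite time interval $I$,
$$\mathbb E\exp\Big(\frac1P\sum_{k\in I}(|x_k|^2+|z_k|^2)\Big)\le e^{|I|}.$$
In this case set $\kappa=0$. The horizon $f$ is fixed, and constants may depend on it.

Case (a) does not require the controller to stabilize the plant. Case (b) includes stable linear loops with Gaussian noise, bounded dither and bounded references.

**Assumption 3.** The past window satisfies
$$\frac{\log N}{2\log(1/\varrho)}\le p\le c_0\log^2N,$$
where $c_0>0$ is specified after Lemma 3.

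The lower limit says that $\varrho^p\le N^{-1/2}$. For $\rho>0$, it is the lower limit imposed by Dinkla et al.

### 3.2 The filtered data equation

In case (a), let $a(\zeta)=\prod_\omega(1-\omega\zeta)^{\kappa_\omega}$. The product runs over the distinct eigenvalues $\omega$ of $A$ on the unit circle, and $\kappa_\omega$ is the largest Jordan block size for $\omega$. In case (b), let $a=1$. Put $d=\deg a$, and write $\bar s=a*s$ for any sequence $s$. We always take $p\ge\max(d,1)$.

Annihilating polynomials are a standard tool for marginally stable systems (Ghai et al., 2020; Tsiamis and Pappas, 2023). Here $a$ appears only in the analysis.

**Lemma 1.** Under Assumptions 1 and 2, the following hold.

(i) There is a constant $P$ such that, for every interval $I\subset[d-p,N]$,
$$\mathbb E\exp\Big(\frac1P\sum_{k\in I}(|\bar x_k|^2+|\bar z_k|^2)\Big)\le e^{|I|}. \tag{3}$$

(ii) There is a random $W\ge1$ with $\|W\|_{6q}\le M\sqrt{\log N}$ such that, for all plans and all $0\le k<N+f$,
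$$|\bar x^\star_k|+|\bar z^\star_k|\le W(1+|u^\star|_\infty).$$

(iii) There is a deterministic matrix $L$ such that every trajectory of (1) satisfies, for $k\ge0$,
$$y_k=L\psi_k+e_k+\tau_k,\qquad|\tau_k|\le M\varrho^p|\bar x_{k-p+d}|. \tag{4}$$
Let $L^y_j$ be the block of $L$ that multiplies $y_{k-j}$, with $L^y_j=0$ for $j>p$. Then $\sum_{j\ge1}\|L^y_j-C\tilde A^{j-1}K\|\le M\varrho^p$.

*Proof:* In case (a), $a(\zeta)(I-\zeta A)^{-1}$ has no poles in the closed unit disc, so its coefficients decay exponentially. Hence, for some $\gamma<1$,
$$|\bar x_k|+|\bar z_k|\le M(1+E_k),\qquad E_k=\sum_{j=k_0}^k\gamma^{k-j}|e_j|.$$
By Cauchy–Schwarz, $\sum_{k\in I}E_k^2\le\sum_jc_j|e_j|^2$ for deterministic weights with $0\le c_j\le M$ and $\sum_jc_j\le M|I|$. Assumption 1 gives $\mathbb E[e^{t|e_j|^2}\mid\mathcal F_{j-1}]\le e^{Mt}$ for $0\le t\le c$. Successive conditioning proves (3) for large $P$.

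The same filter acts on the starred trajectory. This gives (ii) with $W=M(1+\max_{0\le k<N}E_k)$, since the $E_k$ are uniformly sub-Gaussian.

In case (b), (i) is assumed. Since $f$ is fixed, (ii) holds with $W=M(1+\max_{0\le k\le N}(|x_k|+|z_k|))$.

For (iii), iterating (2) gives $y_k=L^0\psi_k+e_k+C\tilde A^px_{k-p}$, where $L^0$ contains the predictor Markov parameters. Equation (2) also shows that
$$\bar x_{k-p+d}-\prod_\omega(\tilde A-\omega I)^{\kappa_\omega}x_{k-p}$$
is a fixed linear function of $z_{k-p},\dots,z_{k-p+d-1}$. The matrix product is invertible because $\rho<1$. Solve for $x_{k-p}$ and absorb these $d$ samples into $L^0$. The bounds follow from $\|\tilde A^j\|\le M\varrho^j$. ∎

### 3.3 Excitation that feedback cannot remove

A controller may use later inputs to cancel earlier dither, so persistency of excitation has to be proved. Define
$$\phi_k=\operatorname{col}(\bar z_k,\dots,\bar z_{k-p}),\qquad\bar V=\sum_{k=d}^{N-1}\phi_k\phi_k^\top,$$
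and partition vectors $\theta=\operatorname{col}(\theta_0,\dots,\theta_p)$ accordingly. Convolution with $a$ is bounded on $\ell^2$, and the entries of $\bar\psi_k$ are among those of $\phi_k$. Therefore
$$\lambda_{\min}(V)\ge c\,\lambda_{\min}(\bar V). \tag{5}$$

The first bound is crude but controls very rare events. Its covering argument is of the kind used by Ing and Wei (2003).

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $p^2\le cN$. For $0<\eta\le N^{-2}$,
$$\mathbb P\big(\lambda_{\min}(\bar V)\le\eta^{2p+2}\big)\le2\eta^{N/4}. \tag{6}$$
Consequently $V$ is almost surely invertible, and $\|\lambda_{\min}(V)^{-1}\|_s\le N^{Mp}$ for $1\le s\le N/(16(p+1))$.

*Proof:* By (3), the event $\max_{d-p\le k<N}|\bar z_k|\le\eta^{-1/2}$ fails with probability at most $\eta^{N/4}$. Work on this event, where $|\phi_k|\le\eta^{-1}$.

Take an $\eta^{p+2}$-net of the unit sphere with at most $(3\eta^{-p-2})^{(r+l)(p+1)}$ points. If $\lambda_{\min}(\bar V)\le\eta^{2p+2}$, then some net point satisfies $|\theta^\top\phi_k|\le2\eta^{p+1}$ for all $d\le k<N$.

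For a given net point, let $j$ maximize $\eta^j|\theta_j|$. Then $|\theta_j|\ge\eta^p/\sqrt{p+1}$, and $|\theta_i|\le\eta^{j-i}|\theta_j|$ for $i<j$. The preceding inequalities therefore imply
$$\Big|\sum_{i\ge j}\theta_i^\top\bar z_{k-i}\Big|\le4\sqrt\eta\,|\theta_j|,\qquad d\le k<N.$$
The $k$th of these events belongs to $\mathcal F_{k-j}$. By Assumption 1 and $a(0)=1$, its probability given $\mathcal F_{k-j-1}$ is at most $8b\sqrt\eta$. A union bound gives
$$(3\eta^{-p-2})^{(r+l)(p+1)}(8b\sqrt\eta)^{N-d}\le\eta^{N/4},$$
which proves (6). Integrating this tail and using (5) gives the moment bound. ∎

The second bound gives the correct scale. It uses a classical subharmonicity estimate. The same scale occurs for polynomials with bounded coefficients (Borwein et al., 1999).

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $p\le N^{1/3}$. There is a constant $M_1$ such that, with $\lambda=e^{-M_1\sqrt p}$, the event
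$$\Omega=\Big\{V\succeq\lambda NI,\quad\sum_{k=d-p}^{N-1}(|\bar x_k|^2+|\bar z_k|^2)\le3PN\Big\}$$
satisfies $\mathbb P(\Omega^c)\le M\exp(p-c\lambda N/p)$.

*Proof:* By (3) and (6), outside an event of probability $Me^{-N}$, the energy bound in $\Omega$ holds and $\lambda_{\min}(\bar V)\ge N^{-4p-4}$. We restrict attention to these outcomes.

*Step 1: the newest sample cannot be fitted.* We show that, outside a further event of probability $e^{-N/2}$,
$$\theta^\top\bar V\theta\ge cN\quad\text{whenever }|\theta_0|=1. \tag{7}$$
For one such $\theta$, Assumption 1 and successive conditioning give
$$\mathbb E\exp(-t\,\theta^\top\bar V\theta)\le(b\sqrt{\pi/t})^{N-d}.$$
Taking $t$ large and then $c$ small yields $\mathbb P(\theta^\top\bar V\theta\le4cN)\le e^{-N}$.

A vector that violates (7) has norm at most $N^{2p+3}$. The vectors with this norm bound and $|\theta_0|=1$ have an $N^{-3}$-net of size $\exp(Mp^2\log N)$. Since $\|\bar V\|\le N^2$, a union bound over the net proves (7).

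*Step 2: Toeplitz completion.* Extend $\bar z_{d-p},\dots,\bar z_{N-1}$ by zeros, and form $\mathcal R=N^{-1}\sum_{k\in\mathbb Z}\phi_k\phi_k^\top$ from the extended sequence. This matrix is block Toeplitz, and $N\mathcal R\succeq\bar V\succ0$. Its diagonal block has trace at most $3P$. Its Yule–Walker residual covariance $F$ is defined by
$$\xi^\top F\xi=\min_{\theta_0=\xi}\theta^\top\mathcal R\theta,$$
so $F\succeq cI$ by (7).

The Yule–Walker autoregression of a positive definite block Toeplitz matrix is stable and reproduces that matrix (Whittle, 1963). Thus $\mathcal R$ is the covariance of $p+1$ consecutive samples of a process with spectral density $\Phi=(G^*G)^{-1}$. Here $G$ is a matrix polynomial of degree at most $p$, invertible on the closed unit disc, with $G(0)=F^{-1/2}$.

Let $\int$ denote the average over the unit circle. Jensen's formula gives $\int\log\det\Phi=\log\det F\ge-M$. Moreover,
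$$2\log^+\|G\|\le\log\det(I+\Phi^{-1})\le\operatorname{tr}\Phi-\log\det\Phi.$$
Hence $\int\log^+\|G\|\le M$.

Since $\log^+\|G\|$ is subharmonic, the Poisson inequality bounds it by $M/(1-t)$ on the circle $|\zeta|=t<1$. The maximum principle for $\zeta^{-p}G(\zeta)$ on $|\zeta|\ge t$ then gives
$$\max_{|\zeta|=1}\log\|G(\zeta)\|\le p\log(1/t)+\frac M{1-t}.$$
The choice $t=e^{-1/\sqrt p}$ shows that $\Phi\succeq\lambda'I$, and thus $\mathcal R\succeq\lambda'I$, with $\lambda'=e^{-M\sqrt p}$.

*Step 3: removing the completion.* The norm of $N\mathcal R-\bar V$ is at most $p$ times the energy of the first $p$ and last $p$ samples of $\bar z$. By (3), it exceeds $\lambda'N/2$ with probability at most $2\exp(p-c\lambda'N/p)$. Otherwise $\bar V\succeq\frac12\lambda'NI$, and (5) completes the proof. ∎

From here on, set $c_0=(\epsilon/(4M_1))^2$. Assumption 3 then implies
$$\lambda\ge N^{-\epsilon/4}. \tag{8}$$

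### 3.4 From fitting to prediction

The next lemma bounds the error on the training data, $Q=\|(\hat L-L)V^{1/2}\|_F$. The bound does not depend on how far the signals have drifted before the window starts.

**Lemma 4.** Under Assumptions 1–3, for all $t\ge0$,
$$\mathbb P\big(\Omega\cap\{Q^2>M(p\log N+t)\}\big)\le le^{-t}.$$
Moreover, $\|Q\|_s\le N$ for $1\le s\le N$.

*Proof:* By (4), $Q^2\le\sum_{k=0}^{N-1}|e_k+\tau_k|^2$. Assumption 1 and (3) give $\mathbb Ee^{cQ^2}\le e^{MN}$, which proves the second claim.

On $\Omega$, we have $\sum_k|\tau_k|^2\le M\varrho^{2p}N\le M$. It remains to bound $S^\top V^{-1}S$, where $S=\sum_k\psi_ke_k^{(i)}$ and $e^{(i)}$ is one component of $e$.

For a fixed $V_0\succ0$, predictable regressors and conditionally $\sigma$-sub-Gaussian noise, Theorem 1 of Abbasi-Yadkori et al. (2011) states that
$$S^\top(V+V_0)^{-1}S\le\sigma^2\Big(\log\frac{\det(V+V_0)}{\det V_0}+2t\Big) \tag{9}$$
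with probability at least $1-e^{-t}$. We apply it conditionally on $\mathcal F_{-1}$.

Let $z^0$ equal $z$ before time $0$ and satisfy $a*z^0=0$ from time $0$ onwards. Its regressors $\psi^0_k$ are $\mathcal F_{-1}$-measurable. The first $N$ coefficients of $1/a$ have absolute sum at most $MN^\kappa$. Hence, on $\Omega$,
$$\sum_{k=0}^{N-1}|\psi_k-\psi^0_k|^2\le\Gamma:=N^{2\kappa+3}.$$

Take $V_0=\Gamma^{-1}(I+\sum_k\psi_k^0\psi_k^{0\top})$. Since $V\succeq I$ on $\Omega$, the last display gives $V_0\preceq5V$ and $V\preceq2\Gamma^2V_0$. Thus $V^{-1}\preceq6(V+V_0)^{-1}$, and the logarithm in (9) is at most $Mp\log N$. ∎

The following discrete Landau–Kolmogorov inequality produces the exponent. Its underlying idea is that a marginally stable signal cannot become large abruptly, which Ghai et al. (2020) also exploit.

**Lemma 5.** There is a constant $T_0$ such that, for integers $T\ge\max(T_0,f)$ and every real sequence $s$,
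$$\max_{N\le k<N+f}|s_k|\le\frac M{\sqrt T}\Big(\sum_{k=N-T}^{N-1}s_k^2\Big)^{1/2}+MT^\kappa\max_{N-T\le k<N+f}|\bar s_k|.$$

*Proof:* For $\kappa=0$, we have $\bar s=s$ and the claim is immediate. Otherwise, shift time so that $N=T$.

Let $s^1$ solve $a*s^1=\bar s$ on $[0,T+f)$ with zero initial conditions. The $j$th coefficient of $1/a$ is $O((j+1)^{\kappa-1})$. Therefore $|s^1_k|\le MT^\kappa\max|\bar s|$ on this interval.

The remainder $s^0=s-s^1$ solves the homogeneous recursion. It is thus a combination of the $d$ sequences $\omega^k(k/T)^j$ with $0\le j<\kappa_\omega$, each bounded by $2^\kappa$ on $[0,2T)$.

The Gram matrix of these sequences over $[0,T)$, divided by $T$, converges as $T\to\infty$. The limit is block diagonal with Hilbert matrices as blocks, and hence positive definite. For $T\ge T_0$, it follows that
$$\max_{0\le k<T+f}|s^0_k|\le MT^{-1/2}\Big(\sum_{k=0}^{T-1}|s_k^0|^2\Big)^{1/2}.$$
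The triangle inequality finishes the proof. ∎

### 3.5 The consistency theorem

**Theorem 1.** Under Assumptions 1–3, for all sufficiently large $N$,
$$\|\mathcal E\|_q\le f^\kappa\,e^{M\sqrt p}\,N^{-1/(4\kappa+2)}. \tag{10}$$
The constant $M$ and the threshold on $N$ are the same for all starting times $k_0$ and all controllers that satisfy the assumptions with the given constants.

*Proof:* Put $\Xi=\lambda_{\min}(V)^{-1/2}$.

*Step 1: error propagation.* Let $\delta_k=\hat y_k-y^\star_k$ for $N\le k<N+f$, and $\delta_k=0$ earlier. Apply (4) to the starred trajectory and subtract it from $\hat y_k=\hat L\hat\psi_k$. This gives
$$\delta_k-\sum_{j\ge1}C\tilde A^{j-1}K\delta_{k-j}=\sum_{j\ge1}(\hat L_j^y-C\tilde A^{j-1}K)\delta_{k-j}+(\hat L-L)\psi^\star_k-\tau^\star_k.$$
The filter on the left has the inverse $I+\zeta C(I-\zeta A)^{-1}K$. Over $f$ samples, the maximum-norm gain of this inverse is at most
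$$H_f=1+\sum_{j=0}^{f-2}\|CA^jK\|\le Mf^\kappa.$$
The filter on the right is strictly causal. By Lemma 1(iii), its gain is at most $\mu=\sqrt p\,Q\,\Xi+MN^{-1/2}$. The Neumann series terminates after $f$ terms, so
$$\max_k|\delta_k|\le H_f\sum_{j<f}(H_f\mu)^j\ \max_k\big(Q\,|V^{-1/2}\psi_k^\star|+|\tau_k^\star|\big). \tag{11}$$

*Step 2: extrapolation.* Take any $\theta$ with $\theta^\top V\theta\le1$, and put $s_k=\theta^\top\psi^\star_k$. Then $|\theta|\le\Xi$ and $\sum_{k=0}^{N-1}s_k^2\le1$. For $N/2\le k<N+f$, Lemma 1(ii) gives
$$|\bar s_k|\le\Xi\sqrt{p+1}\,W(1+|u^\star|_\infty).$$
Apply Lemma 5 with $T=\lfloor N^{1/(2\kappa+1)}/2\rfloor\ge f$. Both $T^{-1/2}$ and $T^\kappa N^{-1/2}$ are of order $N^{-1/(4\kappa+2)}$. Taking the supremum over $\theta$ bounds $|V^{-1/2}\psi^\star_k|$.

Also $|\tau_k^\star|\le MN^{-1/2}W(1+|u^\star|_\infty)$. Thus (11) becomes
$$\mathcal E\le Mf^\kappa N^{-1/(4\kappa+2)}\,W(1+Q)\big(1+\sqrt{pN}\,\Xi\big)\sum_{j<f}(H_f\mu)^j. \tag{12}$$

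*Step 3: typical data.* Let $\Omega_1=\Omega\cap\{H_f\mu\le1/2\}$. On this event the sum in (12) is at most $2$, and $\sqrt N\,\Xi\le\lambda^{-1/2}$. Lemmas 1 and 4 give
$$\|\mathcal E1_{\Omega_1}\|_q\le Mf^\kappa\,p\log N\;\lambda^{-1/2}N^{-1/(4\kappa+2)}. \tag{13}$$
Since $\log N\le Mp$, this has the form (10).

*Step 4: exceptional data.* On $\Omega$, we have $\mu\le M(1+Q)\sqrt{p/(\lambda N)}$. By (8) and the condition on $f$, the inequality $H_f\mu>1/2$ then forces
$$(1+Q)^2\ge\frac{c\lambda N}{pf^{2\kappa}}\ge\frac{cfN^{3\epsilon/4}}p.$$
Lemmas 3 and 4 therefore yield $\mathbb P(\Omega_1^c)\le\exp(-fN^{\epsilon/2})$.

Almost surely, (12) implies $\mathcal E\le N^3W[N(1+Q)(1+\Xi)]^f$. Since $6qf\le N/(16(p+1))$, Hölder's inequality with Lemmas 1, 2 and 4 gives $\|\mathcal E\|_{2q}\le N^{Mpf}$. Hence
$$\|\mathcal E1_{\Omega_1^c}\|_q\le N^{Mpf}\exp\big(-fN^{\epsilon/2}/(2q)\big)\le N^{-1}.$$
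Together with (13), this proves (10). ∎

The consistency statement of Dinkla et al. follows, now with a rate and without stationarity.

**Corollary 1.** Let Assumptions 1–3 hold, with $f$ fixed and $p=o(\log^2N)$. Evaluate the predictor at the inputs that are actually applied. Then
$$\max_{N\le k<N+f}\big|\mathbb E[\hat y_k-y_k]\big|\le N^{-1/(4\kappa+2)+o(1)}.$$

*Proof:* For this plan, $y_k-y_k^\star$ is a linear combination of $e_N,\dots,e_k$ with deterministic coefficients, so it has mean zero. In both cases of Assumption 2, $|u^\star|_\infty$ has a bounded second moment. Apply Cauchy–Schwarz and Theorem 1 with $q=2$. ∎

**Remark 1.** Apart from keeping $p$ polylogarithmic, the upper limit in Assumption 3 is used only to obtain (8). Suppose the conclusion of Lemma 3 is known to hold with a constant $\lambda$. Then the same proof covers every longer polylogarithmic window, and $e^{M\sqrt p}$ improves to $Mp\log N$.

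**Remark 2.** Statements about expectations need some restriction on the instrument. Let $r=l=1$, and add independent Gaussian white noise $g$ to the instrument row that holds the current input. The limiting correlations do not change. The estimate of $D$ becomes
$$\frac{(u+g)^\top\Pi y}{(u+g)^\top\Pi u},$$
where $\Pi$ projects onto the orthogonal complement of the other rows. Since $\bar V\succ0$, the vectors $\Pi u$ and $\Pi y$ are linearly independent. Given the data, the estimate is therefore a ratio of the components of a nondegenerate Gaussian vector, and it has no mean.

## 4 Sharpness of the rate and of the window

This section provides Contributions 3 and 4, using one family of bounded-input loops.

### 4.1 A family of loops

Fix $\kappa\ge0$ and let $a=(1-\zeta)^\kappa$. For $|\vartheta|\le1$, the plant $\mathcal S_\vartheta$ has one input and two outputs:
$$a*y^{(1)}=u+e^{(1)},\qquad y^{(2)}=\vartheta\,(y^{(1)}-e^{(1)})+e^{(2)}.$$
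Its state consists of the last $\kappa$ values of $y^{(1)}$. The matrices $A,B,K$ do not depend on $\vartheta$. For $\kappa\ge1$, the matrix $A$ has a single Jordan block at $1$ and $\tilde A$ is nilpotent. For $\kappa=0$ the plant is static.

Let $v_k$ and $e_k^{(1)}$ be uniform on $[-1,1]$, and let $e_k^{(2)}$ be standard Gaussian, all independent. All signals vanish before $k_0=-p$. Put $w=v+e^{(1)}$.

Given a polynomial $g$ with $g(0)=1$ and a deterministic reference $\chi$, apply
$$u=a*(g*w+\chi)-e^{(1)},\qquad\text{so that}\qquad y^{(1)}=g*w+\chi. \tag{14}$$
The term $e^{(1)}_k$ cancels in $u_k$. Thus $u_k$ equals $v_k$ plus a function of past data.

The reference is either a unit pulse or a ramp of length $T\le N$:
$$\chi_k=(k-N+T)^\kappa\quad\text{for }k>N-T,\qquad\chi_k=0\quad\text{otherwise}. \tag{15}$$
In both cases $a*\chi$ is bounded. The coefficients of $g$ will have absolute sum below a universal constant. Assumptions 1 and 2(a) then hold with $f=1$ and with constants that depend only on $\kappa$.

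### 4.2 Lower bounds

**Theorem 2.** Consider one-step prediction at the applied input $u_N$, with $p\to\infty$ and $p=o(\sqrt N)$. There is a constant $c>0$, depending only on $\kappa$, such that the following hold for large $N$. The controllers may depend on $N$ and $p$.

(i) There is a controller of the form (14) under which every predictor $\tilde y_N$ based on the data and $u_N$ satisfies
$$\max_{|\vartheta|\le1}\ \mathbb P_\vartheta\big(|\tilde y_N-y_N^\star|\ge cN^{-1/(4\kappa+2)}\big)\ge\tfrac18.$$

(ii) For the plant $\mathcal S_0$, there is a controller of the form (14) under which CL-DeePC satisfies
$$\mathbb P\Big(|\hat y_N-y^\star_N|\ge c\min\big\{1,\ e^{c\sqrt p}N^{-1/(4\kappa+2)}\big\}\Big)\ge\tfrac12.$$

*Proof of (i):* We use Le Cam's two-point method. Take $g=1$ and the ramp (15) with $T=\lceil N^{1/(2\kappa+1)}\rceil$. Then
$$y_k^{(2)}=\vartheta(v_k+\chi_k)+e_k^{(2)},\qquad\sum_{k=-p}^{N-1}(v_k+\chi_k)^2\le MN.$$

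Compare $\vartheta=0$ with $\vartheta=c_1N^{-1/2}$, and condition on $v$ and $e^{(1)}$. The two conditional laws of the data have Kullback–Leibler divergence at most $Mc_1^2$. For small $c_1$, their total variation distance is at most $1/2$.

With probability $1/2$ we have $v_N\ge0$. The two values of $y^\star_N$ then differ by at least
$$c_1N^{-1/2}T^\kappa\ge c_1N^{-1/(4\kappa+2)}.$$
On this event, the two conditional probabilities of an error of at least half this size sum to at least $1/2$. Averaging proves (i).

*Proof of (ii):* The controller hides a narrow frequency band during most of the window and excites it near the end.

*Step 1: reduction to a leverage.* Here $y^{(2)}=e^{(2)}$, whose Kalman prediction is zero. Let $X$ be the $N$-row matrix of the regressors formed from $u$ and $y^{(1)}$. Let $Z$ contain the $p$ lags of $e^{(2)}$. Denote the corresponding regressors at time $N$ by $X_N$ and $Z_N$, and put $\mathbf e=(e_0^{(2)},\dots,e_{N-1}^{(2)})^\top$.

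By Lemma 2, $[X\ Z]$ has full column rank almost surely. Let $\Pi_X$ project onto the range of $X$, and put $\ell=X(X^\top X)^{-1}X_N$. Partitioned least squares gives
$$\hat y^{(2)}_N=\ell^\top\mathbf e+(Z_N-Z^\top\ell)^\top\hat\alpha,\qquad\hat\alpha=\big(Z^\top(I-\Pi_X)Z\big)^{-1}Z^\top(I-\Pi_X)\mathbf e.$$

The pair $(X,X_N)$ is independent of $e^{(2)}$. Second-moment calculations give
$$\begin{gathered}\|Z^\top Z/N-I\|_F=O_P(p/\sqrt N),\qquad|Z^\top\mathbf e|=O_P(\sqrt{pN}),\\ \|\Pi_XZ\|_F=O_P(p),\qquad|\Pi_X\mathbf e|=O_P(\sqrt p).\end{gathered}$$
Thus $|\hat\alpha|=O_P(\sqrt{p/N})$. Likewise $|Z_N-Z^\top\ell|=(1+|\ell|)O_P(\sqrt p)$, so
$$\hat y_N^{(2)}=\ell^\top\mathbf e+(1+|\ell|)\,O_P(p/\sqrt N). \tag{16}$$

The variable $\ell^\top\mathbf e/|\ell|$ is standard Gaussian. It therefore suffices to prove
$$|\ell|\ge c\min\{1,e^{c\sqrt p}N^{-1/(4\kappa+2)}\}, \tag{17}$$
because the remainder in (16) is then $o_P(|\ell|)$. For every nonzero filter $\theta$ supported on $\{1,\dots,p\}$, Cauchy–Schwarz gives
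$$|\ell|^2\ge s_N^2\Big/\sum_{k=0}^{N-1}s_k^2,\qquad s=\theta*y^{(1)}. \tag{18}$$

*Step 2: hiding a band with bounded inputs.* We use the noise-shaping construction of Güntürk (2003). Put $J=\lfloor p/2\rfloor$ and $\nu=\lfloor c_2\sqrt J\rfloor$, with $c_2$ small. For $0\le i<\nu$, define
$$n_i=i^2+1,\qquad\beta_i=\prod_{h\ne i}\frac{n_h}{n_h-n_i},\qquad g(\zeta)=1-\sum_i\beta_i\zeta^{n_i}.$$
Since $\prod_{h\ge1}(1+h^{-2})<4$, we have $|\beta_0|\le4$. For $i\ge1$,
$$|\beta_i|\le\frac4{i^2}\cdot\frac{2\,((\nu-1)!)^2}{(\nu-1-i)!\,(\nu-1+i)!}\le\frac8{i^2}.$$
So the coefficients of $g$ have uniformly bounded absolute sum.

Let $R$ be a polynomial of degree at most $\nu$ with $R(1)=1$ and $\int_0^1R^2\le1$. Set
$$F(x)=(x(2-x))^{\nu+1}R(x)\quad\text{on }[0,2],$$
with $F=0$ elsewhere, and put $\theta_t=F(t/J)$. The function $F$ is $\nu$ times continuously differentiable, and $\theta$ is supported on $\{1,\dots,p\}$.

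Expansion in Legendre polynomials bounds $R$ by $M^\nu$ on the complex disc $|x|\le3$. Cauchy's estimate then gives $\sup|F^{(\nu)}|\le\nu!\,M^\nu$.

The $\beta_i$ are the Lagrange weights for extrapolation from the nodes $n_i$ to $0$. For small $c_2$, the interpolation remainder formula gives
$$|(g*\theta)_t|\le\frac{\prod_in_i}{\nu!\,J^\nu}\sup|F^{(\nu)}|\le(M\nu^2/J)^\nu\le e^{-\nu}.$$
The sequence $g*\theta$ has at most $2p$ nonzero terms, and $|w_k|\le2$. By (14), there is a constant $c_3>0$ such that
$$|s_k-(\theta*\chi)_k|\le\eta:=e^{-c_3\sqrt p}\quad\text{for all }k. \tag{19}$$

*Step 3: the case $N\eta^2>1$.* Here $p\le M\log^2N$. Take $R=1$ and the ramp (15) with $T=\lceil(N\eta)^{1/(2\kappa+1)}\rceil$. Since $N\eta>\sqrt N$, we have $2p\le T\le N$.

The $\theta_t$ are nonnegative, and their sum $\Theta$ is at least $1$. By (19),
$$s_N\ge\Theta(T/2)^\kappa-\eta,\qquad\sum_{k=0}^{N-1}s_k^2\le2N\eta^2+2\Theta^2T^{2\kappa+1}\le4\Theta^2T^{2\kappa+1}.$$
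Now (18) gives $|\ell|\ge cT^{-1/2}\ge c(N\eta)^{-1/(4\kappa+2)}$, which proves (17).

*Step 4: the case $N\eta^2\le1$.* Let $\chi$ be a unit pulse at time $N-J$. With the Legendre polynomials $\mathrm P_i$, take
$$R(x)=(\nu+1)^{-2}\sum_{i=0}^\nu(2i+1)\mathrm P_i(2x-1).$$
Then $R(1)=1$ and $\int_0^1R^2=(\nu+1)^{-2}$. Markov's polynomial inequality in $L^2$ states that $\int_0^1R'^2\le M\nu^4\int_0^1R^2$. Hence
$$\sum_{t<J}\theta_t^2\le\sum_{t=0}^{J-1}R(t/J)^2\le J\int_0^1R^2+2\int_0^1|RR'|\le M.$$
Since $\theta_J=1$, (19) gives $s_N\ge1-\eta$ and $\sum_{k=0}^{N-1}s_k^2\le M$. By (18), $|\ell|\ge c$. This proves (17) and the theorem. ∎

**Remark 3.** For a fixed horizon, Theorem 1 gives mean-square consistency, uniformly over the admissible controllers, for windows up to a small multiple of $\log^2N$. By Theorem 2(ii), uniform consistency fails even in probability when $M\log^2N\le p=o(\sqrt N)$. Dinkla et al. allow $p=o((\log N)^\alpha)$ for every $\alpha$. For uniform mean-square consistency without stationarity, $\alpha=2$ is the largest possible value.

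## 5 Conclusion

With sub-Gaussian noise, a dither and the standard instrument, CL-DeePC does not need stationary data. For non-explosive plants with bounded inputs, a fixed horizon and an admissible window $p=o(\log^2N)$, its error at every time step is at most $N^{-1/(4\kappa+2)+o(1)}$. No predictor improves this exponent over the class. The worst-case exponent is thus $1/2$ for stable plants, but only $1/6$ for the class with a single integrator, to which the benchmark of Dinkla et al. belongs.

Whether the horizon factor $f^\kappa$ is optimal is not settled here. Other instruments and the sequential use of multi-step predictors under adaptive feedback also remain open.
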